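# Intensity Expansions in Multivariate Point Processes by Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the intensity expansion of (Thams 2019, Theorem 5.1), by which a time-homogeneous intensity is approximated in $\mathcal L^1$ by series of iterated integrals with deterministic kernels. The proof interpolates a function of finitely many event counts by a polynomial. It uses neither martingales nor inclusion–exclusion, and it does not assume stationarity. It also gives more: a left-continuous intensity is almost surely *equal* to one such series, at all times simultaneously. Two examples show that the statement becomes false if all path regularity is dropped, or if each series is required to have finite memory.

## 1 Introduction

This paper concerns the way the intensity of a point process depends on past events. For a motivating case, take a neuron whose firing rate doubles whenever a second neuron has spiked at least twice within the last second. No sum of single-event effects produces this rate. But the rate is a function of a count, and on any finite range of counts it agrees with a polynomial. Moreover, the $n$'th power of a count is the number of $n$-tuples of events, which is an $n$-fold integral against the process.

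How far does this observation reach? We show that it yields the general expansion of an intensity $\lambda$ as a **Volterra series**

$$h^0+\sum_{n=1}^{\infty}\sum_{|\alpha|=n}\int_{-\infty}^{t}\!\cdots\!\int_{-\infty}^{t}h^\alpha(t-s_1,\dots,t-s_n)\,N^{\alpha_1}(\mathrm ds_1)\cdots N^{\alpha_n}(\mathrm ds_n). \tag{1}$$

Here $\alpha$ runs over $n$-tuples of marks, and the outer series is summed pathwise. The main theorem of (Thams 2019) is the following assertion.

> **(E)** If $\lambda$ is time homogeneous and $\lambda_t\in\mathcal L^1$ for all $t\in[0,T]$, then there are kernels $h^\alpha_\tau$, not depending on $t$, for which (1) tends to $\lambda_t$ in $\mathcal L^1$ as $\tau\to-\infty$, for every $t\in[0,T]$.

The thesis expresses time homogeneity (its Assumption 5.11) through the intensity mechanisms of its Theorem 4.14, which have càglàd paths. We prove (E) in full in this setting. If (E) is instead read as a claim about every predictable version of the intensity, it is false. For such versions we prove it at almost every $t$, and at every $t$ when $N$ is stationary.

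Series like (1) go back to Volterra (Volterra 1959). For point processes, expansions in compensated integrals were obtained by (Cohen 2012), and uncompensated expansions of Poisson functionals by (Hillairet and Réveillac 2022). The closest results are those of (Thams 2019) and (Thams and Hansen 2024). The latter assumes stationarity and approximates in probability by finite sums. Both rely on martingale convergence. The combinatorial part of the thesis amounts to Möbius inversion over finite sets of events, known in statistical mechanics as inversion of the $K$-transform (Kondratiev and Kuna 2002).

Our ingredients are classical too. Polynomials in increments over finitely many sets appear in the completeness proof of (Itô 1951). Products of Volterra terms underlie the Stone–Weierstrass argument of (Boyd and Chua 1985). Backward time averages are a standard device in stochastic integration (Karatzas and Shreve 1991, Section 3.2), and telescoping is the usual way of writing Weierstrass' theorem as a series. Our contribution is to combine them into a proof of (E). We are not aware of an earlier exact representation, or of the two examples.

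Section 2 fixes notation and Section 3 contains the whole proof. Section 4 gives the examples, on which the proof does not depend, and Section 5 compares the argument with earlier ones.

## 2 Point Processes

In this section we write the intensity and the series (1) as functions of the past, seen from the present.

### 2.1 Histories and intensities

Let $N=(N^1,\dots,N^d)$ be a simple, non-exploding point process on $\mathbb R$ with marks $V=\{1,\dots,d\}$. A past event is described by its age and its mark, so we put $S=(0,\infty)\times V$ and $S_r=(0,r]\times V$.

**Definition 2.1.** A **history** is a set $x\subseteq S$ with finitely many points in each $S_r$. A **bin** is a Borel subset $B$ of some $S_r$, and $x(B)$ is the number of points of $x$ in $B$. The space $\mathcal X$ of histories carries the $\sigma$-field generated by these counts. The history of $N$ at time $t$ is

$$X_t=\{(t-s,v)\mid s<t \text{ is an event of } N^v\}.$$ ∘

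If $(T_i,v_i)$ enumerates the events, then $X_t(B)=\sum_i\mathbb 1_B(t-T_i,v_i)$. Hence $X_t(\omega)$ is jointly measurable in $(t,\omega)$.

Let $\lambda$ be a predictable intensity of one coordinate of $N$.

**Assumption 2.2** (Time homogeneity)**.** *There is a measurable $F:\mathcal X\to[0,\infty)$ such that $\lambda_t=F(X_t)$ a.s. for each $t\in\mathbb R$.*

This is Assumption 5.11 of the thesis, with $F$ the intensity mechanism at time $0$.

**Definition 2.3.** A time $t$ is **regular** for a path of $\lambda$ if

$$k\int_{t-1/k}^{t}|\lambda_s-\lambda_t|\,\mathrm ds\to0\qquad\text{as }k\to\infty.$$ ∘

For a left-continuous path, every time is regular. For any locally integrable path, almost every time is regular by Lebesgue's differentiation theorem.

### 2.2 Volterra series

**Definition 2.4.** A **kernel** of order $n$ is a bounded measurable $h:S^n\to\mathbb R$ which vanishes outside $S_r^n$ for some $r<\infty$. We then say that $h$ has **memory** $r$. Put

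$$I_n(h)(x)=\sum_{z_1,\dots,z_n\in x}h(z_1,\dots,z_n),$$

a finite sum in which the $z_i$ need not be distinct.

A **Volterra series** is a series $H=h^0+\sum_{n\ge1}I_n(h^n)$ of functions on $\mathcal X$, where $h^0\in\mathbb R$ and $h^n$ is a kernel of order $n$. It has memory $r$ if all its kernels do. It is a **polynomial** if only finitely many kernels are non-zero. ∘

Note that $H(\emptyset)=h^0$. Set $h^\alpha(u_1,\dots,u_n)=h^n((u_1,\alpha_1),\dots,(u_n,\alpha_n))$, and extend all kernels by $0$ to non-positive ages. Then $H(X_t)$ is exactly the expression (1).

## 3 Intensity Expansion

We state the main result first. Section 3.1 approximates by polynomials in counts, Section 3.2 turns limits of polynomials into series, and Section 3.3 applies this to $\lambda$.

**Theorem 3.1.** *Let $\lambda$ satisfy Assumption 2.2.*

*(a) Suppose $\mathbb E\lambda_t<\infty$ for all $t\in[0,T]$, and let $\mu$ be any probability measure on $[0,T]$. There are Volterra series $H_\tau$, $\tau<0$, with memory $|\tau|$, such that*

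$$\mathbb E|H_\tau(X_t)-\lambda_t|\to0\qquad\text{as }\tau\to-\infty \tag{2}$$

*for $\mu$-almost every $t$. If $N$ is stationary, (2) holds for every $t$.*

*(b) There is a Volterra series $H$ such that, almost surely, $H(X_t)$ converges and equals $\lambda_t$ at every regular time $t\in\mathbb R$.*

*In particular, (E) holds for every left-continuous $\lambda$, stationary or not: take $H_\tau=H$, and the $\mathcal L^1$-error is $0$ for every $t$.*

### 3.1 Density of polynomials in counts

A **bin function** is a function $f(x)=\varphi(x(B_1),\dots,x(B_m))$, where $B_1,\dots,B_m$ are bins and $\varphi:\mathbb N_0^m\to\mathbb R$ is bounded.

**Lemma 3.2.** *For every finite measure $Q$ on $\mathcal X$, the bin functions are dense in $\mathcal L^1(Q)$.*

*Proof.* The sets determined by finitely many counts form an algebra which generates the $\sigma$-field. Under a finite measure, every measurable set differs from some set of a generating algebra by a set of arbitrarily small measure (Halmos 1950, §13, Theorem D). So the closure of the vector space of bin functions contains all indicators, and hence all of $\mathcal L^1(Q)$. □

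**Lemma 3.3.** *Let $f$ be a bin function with bins in $S_r$, and let $K\in\mathbb N$. There is a polynomial $p$ with memory $r$ such that $p(x)=f(x)$ whenever $x(S_r)\le K$.*

*Proof.* By Lagrange interpolation, $\varphi$ agrees on $\{0,\dots,K\}^m$ with an ordinary polynomial in $m$ variables. Insert the counts in it. Each non-constant monomial then has the required form, since

$$x(B_{i_1})\cdots x(B_{i_n})=I_n(\mathbb 1_{B_{i_1}\times\dots\times B_{i_n}})(x).$$ □

### 3.2 The series representation of a limit

**Lemma 3.4.** *Let $p_1,p_2,\dots$ be polynomials such that $p_k(\emptyset)$ converges. There is a Volterra series $H$ with $H(x)=\lim_kp_k(x)$ at every $x$ where this limit exists. If all $p_k$ have memory $r$, so does $H$.*

*Proof.* The order of a term can be raised without changing its value or its memory:

$$I_n(h)=I_{n+1}(h'),\qquad h'(z_1,\dots,z_{n+1})=h(z_1,\dots,z_n)\,\mathbb 1_{z_{n+1}=z_n}.$$

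So a polynomial without constant term can be written as a single term $I_n(h)$, for any sufficiently large $n$.

Put $\tilde p_k=p_k-p_k(\emptyset)$ and $\tilde p_0=0$. Choose $n_1<n_2<\cdots$ and kernels with

$$\tilde p_k-\tilde p_{k-1}=I_{n_k}(h^{n_k}).$$

Let $h^0=\lim_kp_k(\emptyset)$, and let all other kernels be $0$. For $n_k\le n<n_{k+1}$, the partial sum up to order $n$ is $h^0+p_k-p_k(\emptyset)$. This has the same limit as $p_k$. □

### 3.3 The representation of $\lambda$

*Proof of Theorem 3.1(a).* Every bin function with bins in $S_r$ is a Volterra series with memory $r$: apply Lemma 3.4 to the polynomials that Lemma 3.3 gives for $K=1,2,\dots$.

The function $F$ is integrable under the finite measure

$$Q=\int_{[0,T]}\frac{P(X_t\in\cdot\,)}{1+\mathbb E\lambda_t}\,\mu(\mathrm dt).$$

By Lemma 3.2 there are bin functions $f_k$ with $\int|f_k-F|\,\mathrm dQ\le2^{-k}$. By Tonelli's theorem, $\sum_k\mathbb E|f_k(X_t)-\lambda_t|<\infty$ for $\mu$-almost every $t$. If $N$ is stationary, this sum does not depend on $t$, so it is finite for every $t$.

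Choose $r_k\uparrow\infty$ such that the bins of $f_k$ lie in $S_{r_k}$. Take $H_\tau=f_k$ for $r_k\le|\tau|<r_{k+1}$, and $H_\tau=0$ for $|\tau|<r_1$. □

*Proof of Theorem 3.1(b).* Apply Lemma 3.2 to $F\wedge k$ and the measure $\delta_\emptyset+\int_{-k}^kP(X_s\in\cdot\,)\,\mathrm ds$. This gives a bin function $f_k$, with bins in some $S_{r_k}$, such that

$$|f_k(\emptyset)-F(\emptyset)\wedge k|+\mathbb E\int_{-k}^{k}|f_k(X_s)-\lambda_s\wedge k|\,\mathrm ds\le2^{-k}. \tag{3}$$

Choose $K_k$ so that the probability of more than $K_k$ events in $[-k-r_k,k]$ is at most $2^{-k}$. Let $p_k$ be the polynomial that Lemma 3.3 gives for $f_k$ and $K_k$. By the Borel–Cantelli lemma, almost surely $p_k(X_s)=f_k(X_s)$ on all of $[-k,k]$ for all large $k$. Since $\sum_kk2^{-k}<\infty$, it follows from (3) that

$$\epsilon_k:=k\int_{-k}^{k}|p_k(X_s)-\lambda_s\wedge k|\,\mathrm ds\to0\qquad\text{a.s.} \tag{4}$$

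We now average over the recent past. For a kernel $h$ and $w\ge0$, let $h_w$ be $h$ evaluated with all ages reduced by $w$, so that $I_n(h_w)(X_t)=I_n(h)(X_{t-w})$. Replace each kernel $h$ of $p_k$ by $k\int_0^{1/k}h_w\,\mathrm dw$. The result is a polynomial $q_k$ with

$$q_k(X_t)=k\int_{t-1/k}^{t}p_k(X_s)\,\mathrm ds,\qquad q_k(\emptyset)=f_k(\emptyset)\to F(\emptyset).$$

For $k\ge\max(|t|+1,\lambda_t)$ we have $|\lambda_s\wedge k-\lambda_t|\le|\lambda_s-\lambda_t|$, and therefore

$$|q_k(X_t)-\lambda_t|\le\epsilon_k+k\int_{t-1/k}^{t}|\lambda_s-\lambda_t|\,\mathrm ds.$$

On the event in (4), the right hand side tends to $0$ at every regular $t$. Lemma 3.4, applied to $(q_k)$, gives $H$. □

*Remark.* Lemmas 3.2 and 3.3 alone show that polynomials in $X_0$ are dense for convergence in probability, which is Theorem 1 of (Thams and Hansen 2024). Truncate the given variable, approximate it by a bin function under the law of $X_0$, and take $K$ large. ∘

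*Remark.* Finite memory is also possible simultaneously at all $t$ where $s\mapsto\lambda_s$ is left-continuous in $\mathcal L^1$. In the proof of (b), fix $k$ and let $K_k\to\infty$. The averaged polynomials all have memory $r_k+1$ and constant term $f_k(\emptyset)$. By Lemma 3.4, $k\int_{t-1/k}^tf_k(X_s)\,\mathrm ds$ is therefore a Volterra series in $X_t$ with that memory. By (3), for $k\ge|t|+1$ its $\mathcal L^1$-distance from $\lambda_t$ is at most

$$k2^{-k}+k\int_{t-1/k}^t\mathbb E|\lambda_s-\lambda_t|\,\mathrm ds+\mathbb E(\lambda_t-k)^+,$$

which tends to $0$. ∘

## 4 Limits of the expansion

In this section we show that two stronger readings of (E) are false. Section 4.1 builds a family of processes, and Section 4.2 selects two of them.

### 4.1 Processes with a hidden clock

Let $J$ be a random positive integer, and let $g_1,g_2,\dots$ be positive bounded Borel functions of period $1$. Given $J=j$, let $N^1$ and $N^2$ be independent Poisson processes on $\mathbb R$ with rates $j(2+\cos2\pi t)$ and $g_j(t)$. Define

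$$Z(x)=\lim_{r\to\infty}\frac2r\sum_{(u,1)\in x\cap S_r}e^{2\pi iu},$$

with $Z(x)=0$ if the limit does not exist. The strong law of large numbers, applied to unit intervals, gives $Z(X_0)=J$ a.s. Up to finitely many points, $X_t$ is $X_0$ with $t$ added to all ages. Hence $Z(X_t)=e^{2\pi it}Z(X_0)$ for every realization.

So $J$ is known from the history at any time, and $\lambda_t=g_J(t)$ is a predictable intensity of $N^2$. It satisfies Assumption 2.2 with $F(x)=g_j(\theta)$ if $Z(x)=je^{2\pi i\theta}$ for a positive integer $j$, and $F(x)=1$ otherwise. If all $g_j$ are càglàd, so is $t\mapsto F(X_t)$ for every realization.

A finite window, in contrast, barely distinguishes nearby times. For $r<\infty$ and bounded measurable $\psi$,

$$t\mapsto\mathbb E\,\psi(X_t\cap S_r)\quad\text{is continuous.} \tag{5}$$

Indeed, given $J=j$, the set $X_t\cap S_r$ is a Poisson process whose rate function is $L^1(S_r)$-continuous in $t$, by continuity of translations. Two Poisson processes can be coupled to differ with probability at most the $L^1$-distance between their rates. Dominated convergence in $j$ then gives (5).

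### 4.2 Two examples

Let $T=1$, and let $C\subseteq[0,1]$ be the Cantor set. Neither example uses boundedness of the kernels.

**Example 4.1** (Finite memory can fail for a càglàd intensity)**.** Let $(a_j,b_j)$, $j\ge1$, be the gaps of $C$. Take $P(J=j)=2^{-j}$, and $g_j=1+2^j\mathbb 1_{(a_j,b_j]}$ on $[0,1]$. Then $\lambda$ is càglàd and $\mathbb E\lambda_t\le2$. The mean is $2$ on $D=\{b_1,b_2,\dots\}$ and $1$ on $C\setminus D$.

Suppose that series $H_k$, each with finite memory, satisfy $H_k(X_t)\to\lambda_t$ in $\mathcal L^1$ for every $t\in[0,1]$. Set $H_k=0$ where it diverges. By (5), the function

$$m_k(t)=\mathbb E|H_k(X_t)|=\sup_M\mathbb E\big[|H_k(X_t)|\wedge M\big]$$

is lower semicontinuous. So the sets

$$U_n=\{t\in C\mid m_k(t)>3/2\text{ for some }k\ge n\}$$

are open in $C$. Since $m_k(t)\to\mathbb E\lambda_t$, we have $\bigcap_nU_n=D$, which is dense in $C$. The sets $U_n\setminus\{b_n\}$ are then open and dense in $C$ and have empty intersection. This contradicts Baire's theorem. ∘

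**Example 4.2** (Predictability alone does not give every $t$)**.** There is a Borel set $B\subseteq C\cap(0,1)$ whose indicator cannot be obtained from continuous functions by finitely many successive pointwise limits (Kechris 1995, Theorems 22.4 and 24.3). Take $J=1$, and $g_1=1+\mathbb 1_B$ on $[0,1]$. Then $\lambda$ is bounded, predictable and time homogeneous.

Suppose (E) holds along series $H_k$. We allow any measurable kernels, of any support, provided that for each $t$ the integrals converge absolutely and the series converge, almost surely. Let $H_{k,M}$ be the partial sum of $H_k$ up to order $M$. Bounded convergence gives, for all $t\in[0,1]$,

$$\arctan g_1(t)=\lim_{k\to\infty}\lim_{M\to\infty}\lim_{r\to\infty}\mathbb E\arctan H_{k,M}(X_t\cap S_r).$$

By (5), the right hand side is a threefold limit of continuous functions. The left hand side is a non-constant affine function of $\mathbb 1_B$, which contradicts the choice of $B$. ∘

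## 5 Discussion

We have derived the intensity expansion from three facts: functions of finitely many counts are dense, a function on a finite grid is a polynomial, and a limit is a telescoping sum.

The proof in (Thams 2019) conditions on a window, applies martingale convergence, and factors through the ordered jump times. It then solves a recursion for alternating coefficients, repeats the construction for each number of events, sums the results, and finally adds marks. The shortest variant we know replaces the recursion by Möbius inversion, and still needs an inversion identity and a passage from sets of events to kernels. In the proof above no coefficient is computed, and marks need no separate treatment.

Those arguments produce series with finite memory, so by Example 4.1 they cannot by themselves reach every $t$ in general. Conditioning on a window involves the law of $X_t$ as well as $F$, and time homogeneity does not keep that law fixed. Stationarity, as assumed in (Thams and Hansen 2024), does keep it fixed. Part (a) of Theorem 3.1 covers the stationary case and the case of a single fixed $t$, and is the part to compare with the earlier proofs. Part (b) reaches the remaining cases by averaging in time.

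The price is that our kernels are not canonical. Lemma 3.4 places terms on diagonals, so the order of a term need not be the number of distinct events that interact in it. As in the thesis, the outer series is summed pathwise, and we do not claim that its partial sums converge in $\mathcal L^1$.
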